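# Are Artifact Batches Images? Locating the Security Boundary of Data Reconstruction via Precision Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

A *data reconstruction attack* recovers a training batch from its average gradient. Pan et al. showed that when the batch size $M$ exceeds the width $r$ of a linear first layer, infinitely many *artifact batches* share the victim's gradient, and they built a defense on this fact. The exact attacks found since then also stop at $M=r$. However, artifact batches have real entries, and whether any of them is a digital image appears not to have been asked.

We answer this question for the defended network at random initialization, with a ReLU layer of polynomial width. Suppose images have $d$ pixels of $q$ bits and the gradient is accurate to $B$ bits. For $|M-d|>r$, we prove that the security boundary is
$$B\cdot r(M+d-r)=q\cdot Md,$$
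up to an additive error in $B$ that does not depend on $q$. For $M\ll d$, this is $M\approx rB/q$. On the insecure side, every well-separated batch is recovered exactly. With about $M^2/r$ further bits, recovery takes polynomial time, even if $r=1$. On the secure side, exact recovery of random images is impossible, and for moderately large batches the information leaked about a typical pixel tends to zero.

## 1 Introduction

In federated learning, clients share gradients in place of data. Since Zhu et al. [1] reconstructed images from gradients, a central task has been to determine which batches are at risk.

Pan, Zhang, Yan, Zhu and Yang [2] approached this task through *exclusively activated neurons* (ExANs), which are ReLUs that fire on exactly one sample of a batch. Batches with enough ExANs can be reconstructed. Conversely, if a narrow first layer has no ExANs and fewer neurons than there are samples, a whole linear space of perturbations preserves the gradient. Their defense, *exclusivity reduction*, enforces this state by making the first layer linear and narrow.

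The argument counts equations and unknowns, but the two are of different sizes. An unknown pixel has 8 bits, whereas an entry of the gradient usually has many more. The victim is protected only if the space of artifact batches passes close to a second point of the pixel grid. *When does it?*

**Our Work.** We answer this question for the architecture on which the defense was evaluated. Our contributions are as follows.

**(1) Reconstruction inside the Secure Boundary.** Exclusivity survives at the second layer. We use it to reduce the gradient equation to one knapsack problem per pixel. This gives an exact attack at about $qM/r$ bits, and a polynomial-time attack at about $(q+M)M/r$ bits (Theorem 1). The latter extends to a ReLU first layer (Corollary 1).

**(2) The Exact Exchange Rate between Bits and Equations.** The gradient constrains the batch across samples and across pixels. By counting integer matrices, we show that the two sets of constraints combine without loss. The critical precision is $q$ times the number of unknowns per independent equation (Theorems 2 and 3(a)).

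**(3) An All-or-Nothing Transition.** Just below the boundary, the gradient has room for most bits of every pixel. Nevertheless, for moderately large batches it reveals almost nothing about a typical pixel (Theorem 3(b)). This privacy guarantee is derived from the attack.

## 2 Related Work

**Exact Data Reconstruction.** A neuron activated by one sample reveals its input as the ratio of its weight and bias gradients [3]. Shariati and Alambardar Meybodi [4] iterate this step by subtracting recovered samples, which yields at most one sample per neuron. We borrow this peeling idea and add a step that keeps errors from accumulating. SPEAR and SPEAR++ [5, 6] factor the gradient of a layer and require the batch size to be at most its width. Applied to the wide layer of a defended network, any of these methods could at best return $r$-dimensional projections of the images. The tensor method of Wang, Lee and Lei [7] also needs a wide first layer.

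**Discreteness and Precision.** DAGER [8] uses the discreteness of text in the low-rank regime. Li et al. [9] apply lattice reduction to gradient inversion, with the activation mask as the discrete unknown. Bounds for noisy or differentially private training appear in [10, 11]. To our knowledge, none of these works treats digital inputs beyond the width of the first layer.

**Mathematical Tools.** Decoding integer vectors from a few precise equations goes back to Lagarias and Odlyzko [12], and was applied to regression by Gamarnik and Zadik [13]. Our per-pixel decoder is of this kind, but its measurement matrix is unknown and depends on the data. We count integer matrices through their row lattices, following Katznelson [14]. A general asymptotic theory of such Diophantine problems is given in [15]. Theorem 3(b) adapts Wyner's equivocation argument [16], and its conclusion resembles the transition in sparse regression [17].

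## 3 Preliminary

**The Defended Network.** We consider the $(d\text{-}r\text{-}n\text{-}K)$ network
$$f(x)=W_2\,\sigma\big(W_1(W_0x+b_0)+b_1\big)+b_2,$$
with ReLU $\sigma$ and cross-entropy loss. In [2], $r=7$ and $n=512$. We initialize it by
$$W_0=W/\sqrt{rd},\qquad (W_1,b_1)=(w_1,\dots,w_n)^T,\qquad W_2=(a_1,\dots,a_n)/\sqrt n,$$
and $b_0=0$, $b_2=0$. All entries of $W$, $w_j\in\mathbb R^{r+1}$ and $a_j\in\mathbb R^K$ are independent standard normals. We write $v_j$ for the first $r$ coordinates of $w_j$.

**Digital Batches.** A batch consists of a matrix $X\in[-1,1]^{M\times d}$ with rows $X_m$, together with labels $Y_m$. Let $Q=2^q$. The batch is *$q$-bit* if $X=\frac{2}{Q-1}N-\mathbf 1\mathbf 1^T$ for some $N\in\{0,\dots,Q-1\}^{M\times d}$. It is *$\beta$-separated* if $\|X_m-X_l\|\ge\beta\sqrt d$ for all $m\ne l$.

**The Gradient Equation.** We call $z_m=W_0X_m$ the *code* of sample $m$, and put $\hat z_m=(z_m,1)$. Its activation pattern is $D_{jm}=\mathbf 1\{w_j\cdot\hat z_m>0\}$. Its loss vector is $g_m=\mathrm{softmax}(f(X_m))-e_{Y_m}$. The signal it sends back to the first layer is
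$$\alpha_m=n^{-1/2}\sum_jD_{jm}\langle g_m,a_j\rangle v_j .$$
Let $Z$ and $A$ be the $r\times M$ matrices with columns $z_m$ and $\alpha_m$. The average gradient $\overline G$ satisfies
$$M\,\overline G_{W_0}=AX,\qquad R_j:=M\sqrt n\;\overline G_{w_j}=\sum_mD_{jm}\langle g_m,a_j\rangle\hat z_m. \tag{1}$$
The matrix $A$, and every block of $\overline G$ other than $\overline G_{W_0}$, depend on $X$ only through $Z$.

**Artifact Batches.** If $A\Delta=0$ and $\Delta W_0^T=0$, then $X+\Delta$ has the same gradient as $X$ [2]. When $A$ and $W_0$ have rank $r$, these perturbations form a space of dimension $(M-r)(d-r)$. Its codimension and the resulting *critical precision* are
$$s=r(M+d-r),\qquad B^*=\frac{qMd}{s}.$$

## 4 Overview of Analytic Framework

**Threat Model.** The attacker knows the weights but cannot modify them. It knows $M$, $q$ and $\beta$, and does not know the labels. It receives a *$B$-bit gradient*, meaning any $\tilde G$ with $\|\tilde G-\overline G\|_\infty\le2^{-B}$. This covers rounding, arithmetic error and bounded noise. *Recovering* a batch means finding all images and labels exactly, up to order.

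| | Pan et al. [2] | SPEAR [5, 6] | Peeling [4] | This work |
|---|---|---|---|---|
| Inputs | Real | Real | Real | $q$-bit |
| First layer | ReLU | ReLU | ReLU | Linear or ReLU |
| Recovers $M>r$ images | No | No | No | Yes |

**Conventions.** Throughout, $1\le r<\min(M,d)$, $K\ge2$, $q\geq1$, $B\ge0$ and $\beta,\delta\in(0,1)$. The letters $C,C_0,C_1$ denote sufficiently large absolute constants, and $\log$ has base 2. Put
$$\Pi=\frac{C_0MK}{\beta\delta},\qquad L=\log(\Pi nd).$$
**We assume $n\ge\Pi^C$.** We write $\mathrm{poly}$ for a factor $\Pi^{O(1)}$, which never involves $n$ or $q$. An event is *likely* if its probability over the weights is $1-O(1/\Pi)$. Each proof uses a bounded number of likely events, so they hold together with probability at least $1-\delta$.

**Summary of Key Results.**

- **Insecure Boundary Condition** *(Sufficient Precision)*. The batch is recovered if $B\ge qM/r+CL$. When $|M-d|>r$, it is also recovered if $B\ge B^*+C\min(M,d)L$.
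- **Secure Boundary Condition** *(Lack of Precision)*. If $B\le B^*-CL$, no attacker recovers a random batch from a gradient with uniform noise of size $2^{-B}$.

When $qM^2\le rd$, the quantities $qM/r$ and $B^*$ differ by at most one. The boundary is then located to within $O(L)$ bits.

## 5 Reconstruction under Sufficient Precision

In this section, we fix an arbitrary $\beta$-separated $q$-bit batch with arbitrary labels.

**(1) Inference of the Codes.** The equation $M\overline G_{W_0}=AX$ becomes linear once $A$ is known. The second layer reveals $A$ at a cost of only $O(L)$ bits.

**Proposition 1.** *Let $B\ge CL$. There is a polynomial-time algorithm for which the following is likely. From every $B$-bit gradient, it finds the labels and estimates $\tilde Z,\tilde A$ of $Z,A$, in a common order, with Frobenius error $2^{-B+O(L)}$.*

Every set of samples has a second-layer neuron that fires on exactly one of its members. After the other samples are subtracted, this neuron points to a new code. A statistic computed from the original gradient then verifies the candidate and estimates it afresh. Omitted proofs are in Appendix A.

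**(2) Randomness of the Linear System.** Although $A$ depends on the data, it retains enough randomness to separate grid points.

**Proposition 2.** *Let $\mathcal F$ be the $\sigma$-field generated by $W_0,W_1,b_1$ and the logits of the batch. On a likely event in $\mathcal F$, the conditional law of $A$ is Gaussian with covariance at least $\kappa^2I_{rM}$, where $\kappa=1/\mathrm{poly}$.*

**(3) Decoding the Pixels.** Each column of $N$ now satisfies $r$ precise equations in $M$ integer unknowns.

**Theorem 1 (Reconstruction beyond the Width).** *Each of the following holds with probability at least $1-\delta$, simultaneously for all $B$-bit gradients of the batch.*

*(a) If $B\ge qM/r+CL$, the batch is recovered in time $2^{q(M-r)}$ times a polynomial.*

*(b) If $B\ge(q+M+4)M/r+CL$, the batch is recovered in polynomial time.*

For the setting $r=7$, $M=8$ of [2], the decoder in (a) makes 256 trials per pixel position of an 8-bit image.

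**The Critical Precision.** Theorem 1 ignores the equations $W_0X^T=Z$, which couple different pixels. These are not independent random constraints, because the same $W_0$ acts on every image and the same $A$ acts on every pixel. Even so, the combined system attains the counting bound.

**Theorem 2 (Optimal Rate).** *Suppose $|M-d|>r$ and $B\ge B^*+C\min(M,d)L$. With probability at least $1-\delta$, exhaustive search recovers the batch from every $B$-bit gradient.*

**Extension to a ReLU First Layer.** The attack does not depend on the exclusivity state of the first layer.

**Corollary 1.** *Restore the first ReLU, so that $z_m=\sigma(W_0X_m)$. Suppose $r\ge C\log\Pi$ and $\|X_m\|\ge\beta\sqrt d$ for all $m$. Then the conclusion of Theorem 1(b) holds for $B\ge4(q+M+4)M/r+CL$.*

## 6 Privacy Enhancement via Precision Reduction

**Impossibility under Lack of Precision.** A narrow first layer does protect digital images when it is combined with limited precision.

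**Theorem 3 (Impossibility of Reconstruction).** *Let $X$ be a uniformly random $q$-bit batch with fixed, public labels. Obtain $\tilde G$ by adding independent uniform noise on $[-2^{-B},2^{-B}]$ to each entry of $\overline G$. Take $\beta=1/2$, and let $\theta$ denote the weights.*

*(a) If $B\le B^*-CL$, every attacker recovers the batch with probability at most $\delta$.*

*(b) Take $\delta=1/(Md)$. If $B\le(1-\eta)qM/r$ with $0<\eta<1$, then*
$$\frac1{Md}\sum_{m,i}I(X_{mi};\tilde G\mid\theta)\le\frac1\eta\left(\frac{qM}{d}+\frac{Cr(q+L)}{M}\right). \tag{2}$$

Theorems 2 and 3(a) show that $Md/s$ is the exact number of gradient bits needed per pixel bit, whenever $|M-d|>r$.

**An All-or-Nothing Transition.** Part (a) alone would allow the attacker to learn all but the last bit of every pixel. Part (b) excludes this when $r(q+L)\ll M\ll d/q$.

By Pinsker's inequality, the mean square error per pixel of any attacker is at least the prior variance minus twice the right side of (2). At $(1-\eta)qM/r$ bits, no attacker does asymptotically better than outputting a gray image. At $(1+\eta)qM/r$ bits, Theorem 1 recovers everything.

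## 7 Discussions

**On the Original Configuration.** Solving $B=B^*$ gives the critical batch size
$$M^*=\frac{Br(d-r)}{qd-Br}\qquad(Br<qd).$$
For 8-bit CIFAR-10 images and $r=7$, this is about 21 at $B=24$ and about 47 at $B=53$. A batch of size 8 has $B^*\approx9.1$. These figures evaluate the leading term only. The $O(L)$ correction may be substantial at such precisions, and our bounds do not certify the width $n=512$. We report no experiments.

**Limitation & Future Directions.** The analysis covers one wide ReLU layer with random weights and biases. Trained networks and deeper heads remain open, as does the window $|M-d|\le r$ in Theorem 2. Theorem 3 assumes uniform pixels, so it is not a privacy guarantee for natural images, which have lower entropy. Finally, the gap between Theorems 1(a) and 1(b) mirrors the familiar gap for random knapsacks. We do not know whether the defense is computationally secure there.

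## 8 Conclusion

Exclusivity reduction leaves the attacker with fewer equations than unknowns. For digital inputs, precision makes up for the missing equations, at the exact rate $Md/s$. A security claim for a narrow first layer should therefore specify the precision of the gradient along with the width.

## A Omitted Proofs

We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and put $\zeta_m=\hat z_m/\|\hat z_m\|$.

### A.1 Geometry of the Codes

The following three facts are likely.

- **(F1)** $\|z_m\|^2\le2+6(\ln\Pi)/r$ for all $m$. Indeed, $r\|z_m\|^2$ is dominated by $\chi_r^2$, and $\Pr[\chi^2_r>2r+3x]\le e^{-x}$.
- **(F2)** The first coordinates of the codes are $1/\mathrm{poly}$ apart, since each difference is normal with variance at least $\beta^2/r$. As $\|\hat z_m\wedge\hat z_l\|\ge\|z_m-z_l\|$, it follows that $\sin\angle(\zeta_m,\zeta_l)\ge1/\mathrm{poly}$.
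- **(F3)** Every predicted probability is at least $1/\mathrm{poly}$. Indeed, given the hidden layer, a logit of sample $m$ is centered normal with variance at most $\frac1n\sum_j(w_j\cdot\hat z_m)^2$. These variances are likely $O(\ln\Pi)$, so all logits are likely $O(\ln\Pi)$.

By (F3), every entry of $g_m$ has magnitude at least $1/\mathrm{poly}$. Its only negative entry is at $Y_m$. In Sections A.1–A.3, we condition on a $W_0$ satisfying (F1) and (F2).

**Lemma 1 (Exclusivity Survives).** *The following is likely. For every nonempty $S\subseteq[M]$, some neuron $j$ is activated by exactly one $m\in S$ and satisfies*
$$\|w_j\|,\|a_j\|\le\mathrm{poly},\qquad\min_{l\in[M]}|w_j\cdot\zeta_l|\ge1/\mathrm{poly},\qquad|\langle g_m,a_j\rangle|\ge1/\mathrm{poly}.$$

*Proof.* Fix $S$ and draw one neuron, with weights $v$, bias $b$ and output weights $a$. For a suitable $\mu=1/\mathrm{poly}$, with probability at least $1/2$,
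$$\|v\|\le3\sqrt r,\qquad\min_{l\ne l'}|v\cdot(z_l-z_{l'})|\ge3\mu,\qquad\max_l|v\cdot z_l|=O(\sqrt{\ln\Pi}).$$
The last bound follows from (F1), using Cauchy–Schwarz if $r\le\ln\Pi$ and a Gaussian union bound otherwise.

Let $m$ maximize $v\cdot z_m$ over $S$. Given $v$, we have $v\cdot z_m+b\in[\mu,2\mu]$ with probability at least $1/\mathrm{poly}$. In that case, $m$ is the only active member of $S$, and all $M$ pre-activations have magnitude at least $\mu$.

With probability at least $1/(2K)$, the independent vector $a$ has norm at most $\Pi$, and its $Y_m$-th entry exceeds all others by $\Pi^{-2}$. Writing $p$ for the prediction on sample $m$, we then have
$$|\langle g_m,a\rangle|=\sum_{c\neq Y_m}p_c(a_{Y_m}-a_c)\ge1/\mathrm{poly}$$
on (F3).

The conditions imposed on $(v,b,a)$ are independent across neurons. Hence some $S$ lacks such a neuron with probability at most $2^M(1-1/\mathrm{poly})^n$. ∎

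**Lemma 2 (Independence of Activation Patterns).** *For $w\sim\mathcal N(0,I_{r+1})$ and any $c_m\in\mathbb R^{r+1}$, $e_m\in\mathbb R$, the function $F(w)=\sum_m\mathbf 1\{w\cdot\zeta_m>0\}(c_m\cdot w+e_m)$ satisfies*
$$\mathbb EF^2\ge\frac1{\mathrm{poly}}\sum_m(\|c_m\|^2+e_m^2).$$

*Proof.* Normalize so that the largest block $(c_m,e_m)$ has norm 1. Write $w=x\zeta_m+w'$ and $c_m=(c_m\cdot\zeta_m)\zeta_m+c'$, with $w',c'\perp\zeta_m$. Let $h(w')$ be either $1$ or $c'\cdot w'/\|c'\|$, and put $F_h(x)=\mathbb E_{w'}[Fh]$. Then $\mathbb EF_h^2\le\mathbb EF^2$.

For the two choices of $h$, the $m$-th term of $F_h$ is
$$\mathbf 1\{x>0\}\big((c_m\cdot\zeta_m)x+e_m\big)\qquad\text{or}\qquad\mathbf 1\{x>0\}\|c'\|.$$
Choose $h$ so that its coefficients have squared norm at least $1/2$. By scaling, for $u\le1$ this term is at distance $\Omega(u^{3/2})$ from the affine functions in $L^2[-u,u]$.

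Now let $l\ne m$ and $\vartheta=\angle(\zeta_m,\zeta_l)$. The $l$-th term has the form $\int_{-x\cot\vartheta}^\infty p(x,\xi)\varphi(\xi)\,d\xi$, where $p$ is a polynomial of degree at most 2 with $O(1)$ coefficients. Its second derivative on $[-1,1]$ is $O(\sin^{-2}\vartheta)$.

By (F2), the sum of these terms is within $\mathrm{poly}\cdot u^{5/2}$ of an affine function in $L^2[-u,u]$. Taking a sufficiently small $u=1/\mathrm{poly}$ proves the lemma. ∎

Set $t=\Pi^{-C_1}$, where $C_1$ is large compared with the exponents hidden in $\mathrm{poly}$. Those exponents do not depend on $t$. We may assume $n\ge t^{-20}$.

Call neuron $j$ *safe* if $|w_j\cdot\zeta_m|>2t\|w_j\|$ for all $m$. Let $\xi_j$ be either of the stacked vectors $(D_{jm}w_j)_m$ or $(D_{jm}a_j)_m$. Lemma 2 gives $\mathbb E\xi_j\xi_j^T\succeq I/\mathrm{poly}$.

A neuron is unsafe with probability at most $\mathrm{poly}\cdot t$. By Cauchy–Schwarz, discarding unsafe neurons changes this expectation by at most $\mathrm{poly}\cdot\sqrt t$. By Chebyshev's inequality, it is therefore likely that, for both choices,
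$$\frac1n\sum_{j\text{ safe}}\xi_j\xi_j^T\succeq I/\mathrm{poly}. \tag{3}$$

### A.2 Proof for Proposition 1

Put $P_m=g_m\hat z_m^T$, so that $R_j^T=\sum_mD_{jm}a_j^TP_m$. The attacker has vectors $\tilde R_j$ with
$$\|\tilde R_j-R_j\|\le\epsilon:=2^{-B}M\sqrt{n(r+1)}\le t^5.$$
By Markov's inequality, the averages over $j$ of $\|a_j\|$, $\|a_j\|\|w_j\|$ and $\|a_j\|^2\|w_j\|$ are likely at most $\mathrm{poly}$.

**Step 1: A probe.** Let $\omega(x)=6x(1-x^2)(3-7x^2)$ on $[-1,1]$, and let $\omega=0$ elsewhere. This function is odd and Lipschitz, with $\int_0^1\omega=1$ and $\int x\,\omega(x)\,dx=0$. Put $\chi(x)=\omega(x/t)/(t\varphi(x))$. For a unit vector $\zeta$, the attacker can compute
$$U(\zeta)=\frac1n\sum_j\chi(w_j\cdot\zeta)\,a_j\tilde R_j^T.$$
Up to an error of at most $t^3$, this equals $\sum_m\Psi_m(\zeta)P_m$, where
$$\Psi_m(\zeta)=\frac1n\sum_j\chi(w_j\cdot\zeta)D_{jm}a_ja_j^T.$$

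Let $\vartheta_m=\angle(\zeta,\zeta_m)$. Then $\mathbb E\Psi_m(\zeta)=\psi(\vartheta_m)I$, where $\psi(\vartheta)=\int\omega(x)\Phi(tx\cot\vartheta)\,dx$. We have
$$|\psi(\vartheta)|=O\big((t/\sin\vartheta)^3\big),\qquad\psi(\vartheta)=1+O\big((\vartheta/t)^2\big)\ \text{ for }\vartheta\le t.$$
The first bound uses $\Phi(y)=\frac12+\varphi(0)y+O(|y|^3)$ and the two vanishing moments of $\omega$. The second uses $\omega(x)=O(|x|)$ and $\int_0^1\omega=1$.

Each entry of $\Psi_m(\zeta)$ averages independent variables of subexponential norm $O(1/t)$. By Bernstein's inequality, it deviates by $t^4$ with probability at most $2e^{-\Omega(nt^{10})}$. Moreover, $\Psi_m$ and its mean are $(\mathrm{poly}/t^2)$-Lipschitz in $\zeta$. A union bound over a $t^7$-net of size $(3/t^7)^{r+1}$ shows that, likely, $\|\Psi_m(\zeta)-\psi(\vartheta_m)I\|\le t^3$ for all $m$ and $\zeta$.

Let $m$ minimize $\sin\vartheta_m$. By (F2), all other sines are at least $1/\mathrm{poly}$. Thus, for every $\zeta$,
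$$\|U(\zeta)-\psi(\vartheta_m)P_m\|_F\le\mathrm{poly}\cdot t^3. \tag{4}$$

**Step 2: Verification.** By (F3), $\|P_m\|_F\ge\pi_0$ for a fixed $\pi_0=1/\mathrm{poly}$. *Accept* $\zeta$ if $\|U(\zeta)\|_F\ge\pi_0/2$. By (4), every $\zeta$ within angle $t^2$ of some $\zeta_m$ is accepted.

Conversely, suppose $\zeta$ is accepted, and let $m$ be as in (4). Then $|\psi(\vartheta_m)|\,\|g_m\|_\infty\ge1/\mathrm{poly}$. Take the row of $U(\zeta)$ whose last entry is largest in magnitude, and divide it by that entry. The result is $\hat z_m$ up to error $\mathrm{poly}\cdot t^3$. Probing again in this new direction returns $P_m$ up to error $\mathrm{poly}\cdot t^3$. These bounds do not depend on how $\zeta$ was found.

**Step 3: Peeling.** The attacker keeps one estimate of $(z_l,P_l)$ for each sample found so far, recognizing duplicates by (F2). In each pass, it subtracts their estimated contributions from every $\tilde R_j$. It scales each nonzero residual to a unit vector with nonnegative last coordinate, and applies Step 2.

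Let $S$ be the set of missing samples, and take $j,m$ from Lemma 1. The margins in that lemma make all estimated activations of neuron $j$ correct. Its residual is therefore $\langle g_m,a_j\rangle\hat z_m$ up to error $\mathrm{poly}\cdot t^3$. The resulting direction is within angle $t^2$ of $\zeta_m$, so sample $m$ is found. After at most $M$ passes, all samples are found.

**Step 4: Full precision.** Let $\tilde\zeta_m$ be the estimated directions. Keep the neurons with $|w_j\cdot\tilde\zeta_m|>t\|w_j\|$ for all $m$. Their activation patterns are known correctly, and they include all safe neurons.

Solve $\tilde R_j^T\approx\sum_mD_{jm}a_j^TP_m$ over these neurons by least squares. By (3), the error is at most $\mathrm{poly}\cdot\epsilon$. This gives $g_m$ and $z_m$ up to error $\mathrm{poly}\cdot\epsilon$, and hence the labels.

It is likely that $|w_j\cdot\zeta_m|\ge\|w_j\|/(n\cdot\mathrm{poly})$ for all $j,m$. Since $B\ge CL$, every $D_{jm}$ is now known. The definition of $\alpha_m$ then gives $A$ up to error $\sqrt n\cdot\mathrm{poly}\cdot\epsilon$.

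All steps tolerate rounding to polynomially many bits, so the algorithm runs in polynomial time. ∎

### A.3 Proof for Proposition 2

Let $h_m=(D_{jm}\,w_j\cdot\hat z_m)_j\in\mathbb R^n$ be the hidden activations, and let $P_\perp$ project onto the orthogonal complement of their span. Given $\mathcal F$, the $g_m$ are fixed. The rows of $(a_1,\dots,a_n)$ are then independent Gaussians with covariance $P_\perp$, so $A$ is conditionally Gaussian.

Take $\Theta\in\mathbb R^{r\times M}$ with columns $\theta_m$, and put $u_m=(D_{jm}\,v_j\cdot\theta_m)_j$. Then
$$
\begin{aligned}
\mathrm{Var}(\langle\Theta,A\rangle\mid\mathcal F)
&=\sum_{c=1}^K\min_{y\in\mathbb R^M}\frac1n\Big\|\sum_m(g_{mc}u_m-y_mh_m)\Big\|^2\\
&\ge\frac1{\mathrm{poly}}\sum_{c,m}\min_{y_m}\big\|(g_{mc}\theta_m,0)-y_m\hat z_m\big\|^2\\
&\ge\frac1{\mathrm{poly}}\sum_m\frac{\|g_m\|^2\|\theta_m\|^2}{\|\hat z_m\|^2}.
\end{aligned}
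$$
The first inequality is (3) with $\xi_j=(D_{jm}w_j)_m$. By (F1) and (F3), the last expression is at least $\|\Theta\|_F^2/\mathrm{poly}$. All events used belong to $\mathcal F$. ∎

### A.4 Proofs for Theorem 1 and Corollary 1

**The integer system.** The attacker sorts the samples by the first coordinates of their codes. By (F2), this order depends only on $W_0$, and we number the samples accordingly.

By Proposition 1 and the affine change from $X$ to $N$, the attacker obtains estimates $\tilde E$ of $AN$ and $\tilde F$ of $NW^T$. For a deterministic $\tau=2^{-B+O(L)}$,
$$\|\tilde A-A\|_F\le\frac{\tau}{\sqrt{Md}},\qquad\|\tilde AN-\tilde E\|_F\le\tau Q,\qquad\|NW^T-\tilde F\|_F\le\tau Q. \tag{5}$$

**Short integer vectors.** Let $\mathcal B\subset\mathbb Z^a$ be a box containing 0, with at most $J$ points per side. For integers $1\le e<a$,
$$\sum_{0\ne u\in\mathcal B}\|u\|_\infty^{-e}\le72^eJ^{a-e}. \tag{6}$$
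Indeed, the shell $2^{i-1}<\|u\|_\infty\le2^i$ contains at most $J^{a-e-1}(3\cdot2^i)^{e+1}$ points, and the relevant values of $2^i$ sum to at most $4J$.

By Proposition 2, $\Pr[\|Au\|\le x\mid\mathcal F]\le(x/(\kappa\|u\|_\infty))^r$. For $a=M$ and any $\eta>0$, (6) therefore gives
$$\Pr\big[\exists\,0\ne u\in\mathcal B:\ \|Au\|\le\eta J\ \big|\ \mathcal F\big]\le(72\eta/\kappa)^rJ^M. \tag{7}$$

Define $\|u\|_A^2=\|u\|^2+\|Au\|^2/\tau^2$ and $\lambda=\frac13(72\Pi\tau/\kappa)^{-r/M}$. It is likely that
$$\|u\|_A>\lambda\ \text{ for all }0\ne u\in\mathbb Z^M,\qquad\text{where }\ \log\lambda\ge\frac rM\big(B-O(L)\big)-2. \tag{8}$$
This is trivial for $\lambda<1$. Otherwise it follows from (7) with $J=3\lambda$ and $\eta=\tau$.

**Part (a).** Let $k$ be a column of $N$, and let $y$ be the matching column of $\tilde E$. Suppose another $k'\in\{0,\dots,Q-1\}^M$ passes the test $\|\tilde Ak'-y\|\le\tau Q$. Then (5) gives $\|A(k'-k)\|\le3\tau Q$.

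By (7), this happens for some column with probability at most $d\,(216\tau/\kappa)^rQ^M$. For $B\ge qM/r+CL$, that is at most $1/\Pi$.

To find $k$, enumerate its last $M-r$ entries, solve for the first $r$, round, and apply the test. It remains to check the rounding.

Given $\mathcal F$, the leading $r\times r$ block of $A$ is $\kappa$ times a standard Gaussian matrix plus an independent matrix. Each of its columns is thus likely at distance at least $1/\mathrm{poly}$ from the span of the others. Its inverse has norm at most $\mathrm{poly}$, and the same holds for the block of $\tilde A$. For the correct guess, the error before rounding is at most $\mathrm{poly}\cdot\tau Q<1/2$.

**Part (b).** In a lattice of rank $M$, Babai's algorithm [18] finds in polynomial time a point whose distance to a target is within a factor $2^{M/2}$ of optimal. Apply it to the lattice $\{(u,\tilde Au/\tau):u\in\mathbb Z^M\}$ and the target $(0,y/\tau)$.

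The point given by $k$ is within $Q\sqrt{M+1}$ of the target. By (5), $\|\cdot\|_A\le2\|\cdot\|_{\tilde A}$. Hence the output $k'$ satisfies
$$\|k'-k\|_A\le2(2^{M/2}+1)Q\sqrt{M+1}\le2^{q+M+2}\le\lambda.$$
By (8), $k'=k$. ∎

**Corollary 1.** It is likely that every sample activates at least $r_0=\lceil r/4\rceil$ first-layer neurons. It is also likely that all coordinates of all $W_0X_m$ and $W_0(X_m-X_l)$ have magnitude at least $1/\mathrm{poly}$.

The new codes satisfy (F1). They are $1/\mathrm{poly}$ apart, as one sees from any active coordinate. Sections A.1–A.3 use no other property of the codes, so both propositions still hold.

The first-layer activation pattern can be read from $\tilde Z$. The first-layer gradient is now $A^\circ X/M$, where $A^\circ$ is $A$ with its inactive entries set to zero.

For $u\ne0$, take $r_0$ rows activated by a sample that maximizes $|u_m|$. On these rows, $A^\circ u$ has conditional covariance at least $\kappa^2\|u\|_\infty^2I$. Thus (7), (8) and the proof of (b) hold with $(A^\circ,r_0)$ in place of $(A,r)$. ∎

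### A.5 Proof for Theorem 2

We use three facts about a Euclidean lattice $\Gamma$ of rank $k$ with successive minima $\lambda_i(\Gamma)$.

- Minkowski's second theorem gives $\prod_i\lambda_i\le k^{k/2}\det\Gamma$.
- The dual lattice satisfies $\lambda_1(\Gamma)\lambda_k(\Gamma^*)\le k$ [19].
- The centered ball of radius $R$ contains at most $2^{k-1}\prod_i\lfloor2R/\lambda_i+1\rfloor$ points of $\Gamma$ [20].

**Lemma 3 (Two-Sided Near-Kernels).** *Let $c>a+r$. Let $\|\cdot\|_*$ be a Euclidean norm on $\mathbb R^a$ in which every nonzero integer vector has length at least $\lambda$. Let $V$ be an $r\times c$ Gaussian matrix with arbitrary mean and covariance at least $\kappa^2I$. Consider the event that some nonzero $\Delta\in\mathbb Z^{a\times c}$ has all columns of $*$-length at most $\Lambda$ and satisfies $\|\Delta V^T\|_F\le\eta$. Its probability is at most $\sum_{k\ge1}p^k$, where*
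$$p=c^{O(c)}(\Lambda/\lambda)^{c-r}(\eta/\kappa)^r.$$

*Proof.* By the second fact, there is a nonsingular integer matrix $T$ with $\|Tu\|_\infty\le a\|u\|_*/\lambda$ for all $u$. The rows of $T\Delta$ are therefore integer vectors of length at most $R=a\sqrt c\,\Lambda/\lambda$. If $R<1$, no such $\Delta$ exists, so assume $R\geq1$.

Suppose $\Delta$ has rank $k$. Let $\Gamma$ be the lattice of integer points in its row space, which is also the row space of $T\Delta$. Choose independent vectors $x_1,\dots,x_k$ attaining the successive minima of $\Gamma$. They determine $\Gamma$, and each has length at most $R$.

The map $\Delta\mapsto T\Delta$ is injective. By the third fact, at most $\prod_i(6R/\|x_i\|)^a$ admissible matrices $\Delta$ share this $\Gamma$.

Fix one of them, and let $\Delta_0$ consist of $k$ independent rows. Then $\det(\Delta_0\Delta_0^T)^{1/2}\ge\det\Gamma$. Bounding the density of $\Delta_0V^T$ and using the first fact, we get
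$$\Pr[\|\Delta V^T\|_F\le\eta]\le\frac{(\eta/\kappa)^{kr}}{(\det\Gamma)^r}\le\prod_{i=1}^k\Big(\frac{\sqrt a\,\eta}{\kappa\|x_i\|}\Big)^r.$$

The sum over $(x_1,\dots,x_k)$ now factors. Rank $k$ contributes at most the $k$-th power of
$$(6R)^a\Big(\frac{\sqrt a\,\eta}\kappa\Big)^r\sum_{x\in\mathbb Z^c,\ 0<\|x\|\le R}\|x\|^{-(a+r)}.$$
Since $c>a+r$, (6) bounds the last sum by $72^{a+r}(3R)^{c-a-r}$. This gives the stated $p$. ∎

The decoder searches for $N'\in\{0,\dots,Q-1\}^{M\times d}$ satisfying the last two inequalities of (5). The true $N$ qualifies. Any other solution gives a nonzero integer matrix $\Delta=N'-N$ with
$$\max_{m,i}|\Delta_{mi}|<Q,\qquad\|A\Delta\|_F\le3\tau Q,\qquad\|\Delta W^T\|_F\le2\tau Q. \tag{9}$$
We show that it is likely that no such $\Delta$ exists. Note that $r\max(M,d)\le s\le Md$.

**Case $d>M+r$.** First fix a deterministic matrix $A$ satisfying (8). Apply Lemma 3 with the norm $\|\cdot\|_A$, with $V=W$, $\Lambda=Q\sqrt{M+9}$ and $\eta=2\tau Q$. It gives
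$$\log p\le qd-\Big(\frac{r(d-r)}M+r\Big)B+O(dL)=\frac sM(B^*-B)+O(dL)\le-\tfrac12CsL.$$
For this fixed $A$, (9) is solvable with probability at most $2p$ over $W$.

The actual $A$ depends on $W$. However, $W$ is $\mathcal F$-measurable, and on the event of Proposition 2 the conditional density of $A$ is at most $\kappa^{-rM}$. The entries of $A$ are likely bounded by $2^{O(L)}$. Integrate over all such bounded matrices that satisfy (8). By Fubini's theorem, the probability that the likely events hold and (9) is solvable is at most $2^{O(rML)}\cdot2p\le1/\Pi$.

**Case $M>d+r$.** The argument for (8) applies to $W$ in dimension $d$. It gives a likely lower bound $\lambda'$ for $\|\cdot\|_W$ on nonzero integer vectors, with $\log\lambda'\ge\frac rd(B-O(L))-2$.

Condition on $\mathcal F$, and apply Lemma 3 to $\Delta^T$ with $V=A$, $\Lambda=Q\sqrt{d+4}$ and $\eta=3\tau Q$. Now
$$\log p\le\frac sd(B^*-B)+O(ML)\le-\tfrac12CsL,$$
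which completes the proof. ∎

### A.6 Proof for Theorem 3

**A volume bound.** Let $n_\theta$ be the number of parameters and put $\epsilon=2^{-B}$. It is likely that all weights are at most $2^{O(L)}$ in magnitude and that the smallest singular value of $W_0$ is at least $2^{-O(L)}$. Fix such weights.

Partition all batches into cells according to three pieces of data:

1. the activation patterns;
2. the $rM$ entries of $Z$, rounded to mesh $\varrho$;
3. the $r(d-r)$ coordinates of $\overline G_{W_0}$ on an orthonormal basis of $\ker W_0$, rounded to mesh $\varrho$.

By Sauer's lemma, there are at most $(n+1)^{(r+1)M}$ choices of patterns. For fixed patterns, $A$ and the gradient blocks other than $\overline G_{W_0}$ are $2^{O(L)}$-Lipschitz functions of $Z$ on its bounded range. So is the remaining part of $\overline G_{W_0}$, because $M\overline G_{W_0}W_0^T=AZ^T$.

Choose $\varrho=2^{-B-O(L)}$ so that gradients in one cell differ by at most $\epsilon/n_\theta$ per entry. There are at most $2^{s(B+O(L))}$ cells. The possible observations from one cell lie in a cube of side $2\epsilon(1+1/n_\theta)$. Hence the support $\Omega$ of $\tilde G$ satisfies
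$$\frac{\mathrm{vol}(\Omega)}{(2\epsilon)^{n_\theta}}\le2^{s(B+O(L))}. \tag{10}$$

**Part (a).** Each batch has prior probability $2^{-qMd}$. Given the batch, $\tilde G$ has density at most $(2\epsilon)^{-n_\theta}$. An output is correct for at most $M!$ ordered batches. By (10), the success probability for these weights is at most
$$M!\;2^{s(B+O(L))-qMd}=2^{s(B-B^*+O(L))}\le1/\Pi.$$
Adding the probability of the excluded weights proves (a).

**Part (b).** If $d<M$, the right side of (2) exceeds $q$, so assume $d\ge M$.

For likely weights, the mutual information is at most the logarithm of the ratio in (10). For the other weights, it is at most $qMd$. Since $\delta=1/(Md)$,
$$I(X;\tilde G\mid\theta)\le s(B+O(L))+q. \tag{11}$$

Let $M'=\lfloor r(B-CL)/q\rfloor$ if this number exceeds $r$, and let $M'=0$ otherwise. In both cases,
$$M'\le(1-\eta)M,\qquad qM'\ge rB-O(r(q+L)).$$

Take any $S\subseteq[M]$ of size $M-M'$. Someone who knows $X_S$ can subtract its contribution and obtain a $(B-\log M)$-bit gradient of the other $M'$ images. By Hoeffding's inequality, those images are $\frac12$-separated except with probability $M^2e^{-\Omega(d)}=O(1/(Md))$.

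If $M'>0$, Theorem 1(a) recovers them up to order, with failure probability $O(1/(Md))$. Fano's inequality then gives the following bound, which is trivial for $M'=0$:
$$I(X_{S^c};\tilde G\mid X_S,\theta)\ge qM'd-O(q+M\log M). \tag{12}$$

Subtract (12) from (11), using the chain rule and $s\le rd+rM$. We obtain
$$I(X_S;\tilde G\mid\theta)\le rMB+O\big(rd(q+L)\big)\le qM^2+O\big(rd(q+L)\big).$$

The pixels are independent, so the left side is at least $\sum_{m\in S}\sum_iI(X_{mi};\tilde G\mid\theta)$. Dividing by $|S|d\ge\eta Md$ and averaging over $S$ proves (2). ∎
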